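# Uniqueness and Sharp ℓ₁ Noise Limits of the Core in Coseparable Nonnegative Tensor Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coseparable nonnegative tensor factorization (NTF) represents an $m\times n\times p$ tensor through one of its subtensors, the core, by means of the t-product. Chen, Huang and Wei introduced this model and left the uniqueness of the minimal core open. We show that the minimal core is unique up to permutation, scaling and cyclic shifts, and we determine how far this uniqueness extends to noisy data. Suppose that the lateral slices have unit sum, that each is perturbed by at most $\varepsilon$ in the $\ell_1$ norm, and that each core slice has distance at least $\alpha$ from the convex hull of the shifts of the others. For $\eta=\varepsilon/\alpha\le1$, the optimal worst-case $\ell_1$ error in recovering the lateral core slices is, up to absolute constants,
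$$\min\left\{1,\ p\eta,\ \sqrt{\frac{\eta\log p}{\log\big(e+1/(\eta\log p)\big)}}\right\}.$$
Thus the noise threshold is of order $\alpha/\log p$, whereas it is of order $\alpha$ for matrices. The lower bound is an explicit construction and holds for every algorithm. It applies already to $1\times2\times p$ tensors, where two tensors at distance $\varepsilon$ can have cores that are almost disjoint under every shift once $\varepsilon\log p$ is large.

## 1. Introduction

Separable nonnegative matrix factorization (NMF) describes a data matrix by a few of its own columns. It is useful because these columns are unique up to scaling and permutation, and because they can be recovered from noisy data. If the columns have unit sum, the noise in each has $\ell_1$ norm at most $\varepsilon$, and the generating columns have margin $\alpha$, then an error of order $\varepsilon/\alpha$ is attainable for small noise [1]. Related guarantees and limitations of column selection are given in [7, 8]. With one generating column the problem is trivial and the error is $\varepsilon$ [7]. Pan and Ng [14] proposed coseparable NMF, which selects rows as well as columns, and studied the uniqueness of its core.

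Chen, Huang and Wei [3] carried this model over to third-order tensors with the t-product of Kilmer and Martin [12]. They proved that the minimal core is unique when both nonnegative factors vanish outside their first frontal slice, and they left general factors as an open problem. They examined the effect of noise numerically.

The new feature of general factors is that they can blur a slice along its tubes. The matrix results can be applied to the block circulant matrix of the tensor, but they then require every core slice to be separated from the convex hull of its own other shifts. This separation is very small for smooth data, and it is unnatural when the core is only sought up to shifts. The guarantee of Degleris and Gillis [5] for convolutive NMF concerns a different model, and assumes a full-rank dictionary and activations separated from their own shifts. The identifiability results in [15, 18] concern other tensor formats.

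The closest work for a core with one slice comes from statistics. Torgersen [17] proved that translation experiments converge in Le Cam's distance exactly when the underlying distributions converge up to shifts. This is a qualitative form of stability. We find its sharp quantitative form on cyclic groups, and show that it has no uniform version on $\mathbb Z$.

Write $\omega_p(\eta)$ for the rate displayed in the abstract. Our contributions are the following.

1. The minimal core of every nonzero nonnegative tensor is unique up to permutation, scaling and cyclic shifts of its slices (Theorem 3.1). The shifts cannot be omitted.
2. Under the normalization, noise and margin assumptions in the abstract, no algorithm recovers the lateral core slices with worst-case error below a constant times $\omega_p(\varepsilon/\alpha)$ (Theorem 4.4). This holds for every $p\ge2$ and every number $r$ of lateral core slices, with $\alpha=1$ when $r=1$.
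3. Under the same assumptions, every index set of size $r$ that fits the data to within $2\varepsilon$ attains error $O(\omega_p(\varepsilon/\alpha))$ (Theorem 5.6). The constants are independent of $m,n,p$ and $r$.

Section 2 fixes the notation. Section 3 proves uniqueness and defines the noisy problem. Section 4 contains the lower bound and Section 5 the matching upper bound. Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation

Throughout, $p\ge2$, logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. We index the third mode by $\mathbb Z_p$. The unit tube at $t$ is $\delta_t$, the tube with all entries $1/p$ is $u$, and the cyclic shift is $(T^tf)(x)=f(x-t)$.

The norm $\|\cdot\|_1$ is the sum of the absolute values of all entries. A tube or slice is *stochastic* if it is nonnegative and has norm one. The lateral slices of $\mathcal A$ are written $a_j=\mathcal A_{:j:}$, and
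$$\|\mathcal A\|_{1,\mathrm{lat}}=\max_j\|a_j\|_1 .$$

### 2.2. Tensor t-product and coseparability

The t-product [12] is matrix multiplication in which the entries are tubes and are multiplied by cyclic convolution:
$$(\mathcal A*\mathcal B)_{ij:}=\sum_k\mathcal A_{ik:}*\mathcal B_{kj:}.$$
For a tube $h$ and a tube or slice $a$, we write $h*a=\sum_th(t)T^ta$. Then $\|h*a\|_1\le\|h\|_1\|a\|_1$, with equality if both are nonnegative. Convolution powers are written $h^{*k}$, with $h^{*0}=\delta_0$.

**Definition 2.1** ([3], Coseparability). A tensor $\mathcal A\in\mathbb R_+^{m\times n\times p}$ is co-$(r_1,r_2)$-separable with *core* $\mathcal A_{\mathbf{IJ}:}$ if $|\mathbf I|=r_1$, $|\mathbf J|=r_2$ and
$$\mathcal A=\mathcal P_1*\mathcal A_{\mathbf{IJ}:}*\mathcal P_2,$$
where $\mathcal P_1,\mathcal P_2$ are nonnegative and $(\mathcal P_1)_{\mathbf I::}$, $(\mathcal P_2)_{:\mathbf J:}$ are identity tensors.

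We call a core *minimal* if neither $r_1$ nor $r_2$ can be lowered. This is the notion used by the optimization model in [3]. If only a simultaneous decrease were forbidden, one of the index sets could be padded arbitrarily.

Call $\mathbf J$ *generating* if every lateral slice has the form $\sum_{j\in\mathbf J}h_j*a_j$ with nonnegative tubes $h_j$. Generating sets $\mathbf I$ of horizontal slices are defined in the same way.

As observed in [3], $\mathcal A_{\mathbf{IJ}:}$ is a core exactly when both $\mathbf I$ and $\mathbf J$ are generating. Indeed, Definition 2.1 gives
$$\mathcal A=\mathcal P_1*\mathcal A_{\mathbf I::}=\mathcal A_{:\mathbf J:}*\mathcal P_2.$$
Conversely, generating sets give these two identities with the required identity blocks. The second implies $\mathcal A_{\mathbf I::}=\mathcal A_{\mathbf{IJ}:}*\mathcal P_2$, which we substitute into the first.

### 2.3. The rate function

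For $y,\eta>0$ and $0<x\le1$, put
$$\Phi(y)=\sqrt{\frac{y}{\log(e+1/y)}},\qquad \omega_p(\eta)=\min\{1,\ p\eta,\ \Phi(\eta\log p)\},\qquad\psi(x)=x^2\log\frac ex .$$
The functions $\Phi$ and $\psi$ are increasing. Up to constants, the term $p\eta$ determines $\omega_p$ for $\eta\le p^{-2}$, the term $\Phi(\eta\log p)$ determines it from there to $\eta=1/\log p$, and $\omega_p$ is of order one afterwards.

**Lemma 2.2.**

(i) For $\lambda\ge1$, we have $\Phi(\lambda y)\le\min\{\lambda,\sqrt2\lambda^{3/4}\}\,\Phi(y)$, and hence $\omega_p(\lambda\eta)\le\lambda\,\omega_p(\eta)$.

(ii) For $\eta\le1$, we have $\Phi(\eta\log p)\ge\omega_p(\eta)\ge\eta/2$.

(iii) Let $0<x\le1$. If $x\le\Phi(y)$, then $\psi(x)\le2y$. If $\psi(x)\le y$, then $x\le\sqrt2\,\Phi(y)$.

*Proof.* Let $\ell=\log(e+1/y)\ge1$.

(i) We have
$$\ell\le\log\lambda+\log\big(e+1/(\lambda y)\big)\le(1+\log\lambda)\log\big(e+1/(\lambda y)\big),$$
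and $1+\log\lambda\le\min\{\lambda,2\sqrt\lambda\}$.

(ii) By (i), $\Phi(y)\ge y\Phi(1)$ for $y\le1$. Also $\Phi(1)\log2>1/2$.

(iii) Let $x\le\Phi(y)$. If $\Phi(y)\ge1$, then $y\ge1\ge\psi(x)$. Otherwise
$$\psi(x)\le\psi(\Phi(y))=\frac y\ell\Big(1+\tfrac12\log\ell+\tfrac12\log\tfrac1y\Big)\le2y.$$
Now let $\psi(x)\le y$. Then $x^2\le y$, so $\ell\le\log(e+x^{-2})\le2\log(e/x)$. Hence $x^2\ell\le2y$. ∎

## 3. Uniqueness of the coseparable core

A nonnegative $r\times r\times p$ tensor is *monomial* if each of its lateral slices and each of its horizontal slices has exactly one nonzero entry. Multiplication by such a tensor permutes, scales and cyclically shifts slices. The next proof adapts the extreme ray argument of [14].

**Theorem 3.1** (Uniqueness). *Let $\mathcal A\ne0$ be nonnegative. Any two minimal cores satisfy*
$$\mathcal A_{\mathbf I'\mathbf J':}=\mathcal Q_1*\mathcal A_{\mathbf{IJ}:}*\mathcal Q_2$$
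*for some monomial tensors $\mathcal Q_1,\mathcal Q_2$. Moreover, a generating set with no proper generating subset has the smallest possible size.*

*Proof.* The slices $T^ta_j$ generate a pointed polyhedral cone, and $T$ permutes its extreme rays. A finite subset of this cone generates it exactly when it contains a nonzero point of every extreme ray. So $\mathbf J$ is generating exactly when, for every orbit of extreme rays, some nonzero $a_j$ with $j\in\mathbf J$ lies on a ray of that orbit.

A generating set with no proper generating subset therefore has exactly one index for each orbit. This proves the last assertion and gives $\mathcal A_{:\mathbf J':}=\mathcal A_{:\mathbf J:}*\mathcal Q_2$. The same argument gives $\mathcal A_{\mathbf I'::}=\mathcal Q_1*\mathcal A_{\mathbf I::}$. Restrict the first identity to $\mathbf I$ and the second to $\mathbf J'$, and combine them. ∎

**Example 3.2.** Each of the two tubes of $[\delta_0,\delta_1]\in\mathbb R_+^{1\times2\times p}$ is a minimal core. Thus shifts are needed in Theorem 3.1.

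Since the two index sets are determined separately, we formulate the noisy problem for lateral slices. The statements for horizontal slices are the same. Scaling preserves generating sets, so we normalize the slices to be stochastic.

For a list $W=(w_1,\dots,w_r)$ of stochastic slices, let
$$\mathsf{hull}(W)=\Big\{\sum_jh_j*w_j:\ h_j\ge0,\ \sum_j\|h_j\|_1=1\Big\}.$$
This is the convex hull of all their shifts. If $\mathcal A$ has stochastic lateral slices, then $\mathbf J$ is generating exactly when all of them lie in $\mathsf{hull}(\mathcal A_{:\mathbf J:})$.

**Definition 3.3** (Margin and error). The *margin* of $W$ is the minimum over $j$ of the $\ell_1$ distance from $w_j$ to $\mathsf{hull}(w_l:l\ne j)$. For $r=1$ we set the margin equal to $1$. For slices $a,b$ and lists $W,V$ of length $r$, put
$$d(a,b)=\min_t\|a-T^tb\|_1,\qquad D(W,V)=\min_\pi\max_jd(w_j,v_{\pi(j)}),$$
where $\pi$ ranges over permutations.

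The class $\mathfrak C(r,\alpha)$ consists of the pairs $(\mathcal A,\mathbf J)$ such that $\mathcal A$ has stochastic lateral slices, $\mathbf J$ is a generating set of size $r$, and $\mathcal A_{:\mathbf J:}$ has margin at least $\alpha$.

Both $d$ and $D$ satisfy the triangle inequality, and they are at most $2$ on stochastic slices. For $p=1$ and $r\ge2$, the margin would be the robust simpliciality parameter of [1]. The lateral index set of every minimal core has positive margin after normalization. The margin imposes no condition between a slice and its own shifts.

## 4. Lower bound for core recovery

### 4.1. Two tubes that nearly generate each other

For a stochastic tube $h$ and $0<\eta\le1$, define the stochastic tubes
$$a=\eta\sum_{k\ge0}(1-\eta)^kh^{*2k},\qquad b=h*a. \tag{4.1}$$
They satisfy
$$a=\eta\delta_0+(1-\eta)\,h*b. \tag{4.2}$$
So $b$ is a blur of $a$, and $a$ is within $2\eta$ of a blur of $b$. We need $h$ such that $b$ is nevertheless far from every shift of $a$.

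Let $K\ge9$ be odd, let $s\ge1$ satisfy $K^s\le p$, and take
$$h=\frac1{2s}\sum_{i=0}^{s-1}\big(\delta_{K^i}+\delta_{-K^i}\big). \tag{4.3}$$
All steps of $h$ are odd, so parity will separate $a$ from $b$. The steps are also spread over $s$ scales, so the first nonzero digit of a shift in base $K$ remains visible after many steps.

Write $\widehat f(k)=\sum_xf(x)e^{2\pi\iota kx/p}$ with $\iota=\sqrt{-1}$. Let $\langle y\rangle$ be the distance from $y$ to $\mathbb Z$, and put
$$\gamma=\frac{80}{sK^2}<1.$$

**Lemma 4.1** (Test frequencies). *For each $t\in\mathbb Z_p$ there are an integer $k$ and a sign $\sigma$ such that*
$$\rho:=\sigma\widehat h(k)\in[1-\gamma,1],\qquad |1-\zeta|\ge\frac2K\quad\text{for }\ \zeta:=\sigma e^{2\pi\iota kt/p}.$$

*Proof.* Represent $t$ by an integer with $|t|\le p/2$. In each of three cases we obtain
$$\sigma\widehat h(k)=\frac1s\sum_{i=0}^{s-1}\cos(2\pi y_i)$$
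with small $y_i\ge0$.

*Case $t=0$.* Take $k=\lfloor p/2\rfloor$ and $\sigma=-1$, so that $\zeta=-1$. Since $K^i$ is odd,
$$y_i=\langle kK^i/p-1/2\rangle\le \frac{K^i}{2p}\le\frac{K^{i-s}}2.$$

*Case $0<|t|<K^{s-1}$.* Let $j$ be the least integer with $K^j\nmid t$. Take $\sigma=1$ and an integer $k$ nearest to $p/K^j$. Since $\langle t/K^j\rangle\ge1/K$, we have
$$\langle kt/p\rangle\ge\frac1K-\frac{|t|}{2p}\ge\frac1{2K},\qquad y_i=\langle kK^i/p\rangle\le K^{i-j}\mathbf 1_{i<j}+\frac{K^{i-s}}2.$$

*Case $K^{s-1}\le|t|\le p/2$.* Take $\sigma=1$ and $k=\lceil p/(2K|t|)\rceil$. Then
$$\frac1{2K}\le \frac{k|t|}p\le\frac1{2K}+\frac12,$$
so $\langle kt/p\rangle\ge1/(2K)$. Also $k/p\le\max\{1/p,\,1/(K|t|)\}\le K^{-s}$. Hence $y_i=\langle kK^i/p\rangle\le K^{i-s}$.

In all cases $\sum_iy_i\le\frac{3}{2(K-1)}\le\frac2K$. Therefore
$$1-\rho\le\frac{2\pi^2}s\sum_iy_i^2\le\frac{8\pi^2}{sK^2}\le\gamma.$$
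In the last two cases, $|1-\zeta|\ge4\langle kt/p\rangle\ge2/K$. ∎

**Proposition 4.2.** *The tubes defined by (4.1) and (4.3) satisfy*
$$d(a,b)\ge\min\Big\{\frac1{2K},\frac{\eta sK}{320}\Big\}\qquad\text{and}\qquad d(a,b)\ge2-\frac{800}{\eta s}. \tag{4.4}$$

*Proof.* Fix $t$, put $c=T^tb$, and take $k,\rho,\zeta$ from Lemma 4.1. By (4.1),
$$\beta:=\widehat a(k)=\frac{\eta}{1-(1-\eta)\rho^2}\ge\frac\eta{\eta+2\gamma},\qquad\widehat c(k)=\rho\zeta\beta.$$
Since $|1-\zeta|\le|1-\rho\zeta|+(1-\rho)\le2|1-\rho\zeta|$, we obtain
$$\|a-c\|_1\ge\beta|1-\rho\zeta|\ge\frac{\eta}{K(\eta+2\gamma)}\ge\frac1{2K}\min\Big\{1,\frac\eta{2\gamma}\Big\}.$$
This is the first bound.

For the second, let $\chi(x)=e^{2\pi\iota kx/p}$ and $o=\sum_x\min\{a(x),c(x)\}$, so that $\|a-c\|_1=2-2o$. For every $x$,
$$|\chi(x)-1|^2+|\chi(x)-\zeta|^2\ge\tfrac12|1-\zeta|^2\ge2/K^2.$$
It follows that
$$\frac{2o}{K^2}\le\sum_xa(x)|\chi(x)-1|^2+\sum_xc(x)|\chi(x)-\zeta|^2=2(1-\beta)+2(1-\rho\beta).$$
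Now $1-\beta\le2\gamma/\eta$ and $1-\rho\beta\le\gamma+2\gamma/\eta$. Hence $o\le5K^2\gamma/\eta=400/(\eta s)$. ∎

**Corollary 4.3.** *For all $p\ge2$ and $0<\eta\le1$, there is a stochastic tube $h$ for which (4.1) gives $d(a,b)\ge\omega_p(\eta)/1000$.*

*Proof.* Write $\omega=\omega_p(\eta)$. If $p\le8$, take $h=u$. Then $a=\eta\delta_0+(1-\eta)u$ and $b=u$, so $d(a,b)\ge\eta\ge\omega/8$.

If $p\ge9$, let $K$ be the largest odd integer not exceeding $\min\{p,9/\omega\}$, and let $s=\lfloor\log p/\log K\rfloor$. Then
$$K\ge9,\qquad K\ge\tfrac12\min\{p,9/\omega\},\qquad s\ge\max\Big\{1,\frac{\log p}{2\log K}\Big\},\qquad\frac1{2K}\ge\frac\omega{18}.$$
If $p\le9/\omega$, then $\eta sK\ge\eta p/2\ge\omega/2$.

Otherwise we use $\log K\le3\log(e/\omega)$ and the bound $\eta\log p\ge\psi(\omega)/2$ from Lemma 2.2(iii). They give
$$\eta sK\ge\frac{\omega^2\log(e/\omega)}2\cdot\frac1{6\log(e/\omega)}\cdot\frac9{2\omega}=\frac{3\omega}8.$$
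The first bound in (4.4) completes the proof. ∎

### 4.2. Nearby tensors with distant cores

**Theorem 4.4** (Lower bound). *Let $p\ge2$, $r\ge1$ and $0<\varepsilon\le\alpha\le1$, with $\alpha=1$ if $r=1$. There are $(\mathcal A,\mathbf J),(\mathcal A',\mathbf J')\in\mathfrak C(r,\alpha)$ of size $r\times(r+1)\times p$ such that*
$$\|\mathcal A-\mathcal A'\|_{1,\mathrm{lat}}\le\varepsilon,\qquad D(\mathcal A_{:\mathbf J:},\mathcal A'_{:\mathbf J':})\ge\frac{\omega_p(\varepsilon/\alpha)}{4000}.$$
*The subtensors $\mathcal A_{:\mathbf J:}$ and $\mathcal A'_{:\mathbf J':}$ are minimal cores. For $r=1$ there is also such a pair at distance at most $\varepsilon$ whose cores satisfy*
$$D\ge2-\frac{7200}{\varepsilon\log p}.$$

*Proof.* First let $r=1$ and $\eta=\varepsilon/2$. Take
$$\mathcal A=[a,\ b],\quad\mathbf J=\{1\},\qquad\mathcal A'=[h*b,\ b],\quad\mathbf J'=\{2\}.$$
Both sets are generating, and (4.2) gives $\|a-h*b\|_1\le\varepsilon$. The cores are $a$ and $b$. Corollary 4.3 and Lemma 2.2(i) give the first estimate.

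For the last estimate we may assume $p\ge9$, since the bound is negative otherwise. Use the second bound in (4.4) with $K=9$ and $s=\lfloor\log_9p\rfloor\ge\log p/4.5$.

Now let $r\ge2$, $\eta=\varepsilon/\alpha$ and $\kappa=\alpha/2$. Take $h,a,b$ from Corollary 4.3. Define lateral slices by listing their $r$ tubes:
$$z=(\delta_0,0,\dots,0),\qquad w=\big((1-\kappa)a,\ \kappa u,\ 0,\dots,0\big),\qquad w'=\big((1-\kappa)b,\ \kappa u,\ 0,\dots,0\big).$$
For $3\le i\le r$, let $z_i$ have the tube $\delta_0$ in row $i$ and zeros elsewhere. Put $w''=(1-\eta)\,h*w'+\eta z$ and
$$\mathcal A=[w,w',z,z_3,\dots,z_r],\qquad\mathcal A'=[w'',w',z,z_3,\dots,z_r].$$
Let $\mathbf J$ omit the second index, and let $\mathbf J'$ omit the first. Both sets are generating, by $w'=h*w$ and the definition of $w''$. By (4.2),
$$w-w''=(-\kappa\eta\delta_0,\ \kappa\eta u,\ 0,\dots,0),$$
which has norm $2\kappa\eta=\varepsilon$.

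Shifts preserve the mass of each row. Each core slice has a row in which its mass exceeds that of every other core slice by at least $\kappa$. This is row 1 for $z$, row 2 for $w$ or $w'$, and row $i$ for $z_i$. Stochastic slices whose masses in one row differ by $\kappa$ are at distance at least $2\kappa$. So both margins are at least $\alpha$.

No horizontal slice is generated by the others. Indeed, each row other than row 2 is the only nonzero row in one of the columns $z,z_3,\dots,z_r$, while row 2 is nonzero and vanishes in all these columns. Theorem 3.1 now shows that both cores are minimal.

Finally, consider any matching of the two cores. If it pairs some $z_i$ with a different slice, its cost is $2$. Otherwise it pairs $w$ with $w'$, or it pairs $w$ with $z$ and $z$ with $w'$. By the triangle inequality, its cost is at least
$$\tfrac12d(w,w')=\tfrac12(1-\kappa)\,d(a,b)\ge\tfrac14d(a,b).$$
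Corollary 4.3 completes the proof. ∎

The tensor $\mathcal A$ is a valid observation of both $\mathcal A$ and $\mathcal A'$ at noise level $\varepsilon$. Whatever slices an algorithm returns on this input, their error is at least $\omega_p(\varepsilon/\alpha)/8000$ for one of the two tensors. For a randomized algorithm the same holds in expectation.

**Remark 4.5** (Translation experiments). For probability distributions on $\mathbb Z_p$ or $\mathbb Z$, let
$$\Delta(a,b)=\max\Big\{\inf_h\|b-h*a\|_1,\ \inf_g\|a-g*b\|_1\Big\},$$
where $g$ and $h$ range over probability distributions. This is Le Cam's distance between the two translation experiments, by the convolution criterion in [17].

Carry out (4.1) and (4.3) on $\mathbb Z$ with $K=9$. Reduction modulo $9^s$ does not increase $\ell_1$ distances, so $\Delta(a,b)\le2\eta$ and $d(a,b)\ge2-800/(\eta s)$. Choosing $\eta$ small and then $s$ large makes $\Delta$ arbitrarily small and $d$ arbitrarily close to $2$. Thus the topological equivalence in [17] is not uniform.

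On $\mathbb Z_p$, Corollary 4.3 and Proposition 5.5 below show that $\sup\{d(a,b):\Delta(a,b)\le\varepsilon\}$ has order $\omega_p(\varepsilon)$ for $0<\varepsilon\le1$.

## 5. A matching upper bound

### 5.1. Slices that are almost unchanged by a blur

For a stochastic tube $\nu$ and a tube or slice $a$, define the seminorm
$$V_\nu(a)=\sum_t\nu(t)\|T^ta-a\|_1.$$
The Choquet–Deny theorem [4] says that $\nu*a=a$ implies $V_\nu(a)=0$. We need a sharp quantitative version. The first lemma supplies the term $p\eta$.

**Lemma 5.1.** *Every slice $a$ satisfies $V_\nu(a)\le p\,\|a-\nu*a\|_1$.*

*Proof.* It suffices to treat a single real tube $f$. Fix $x$ and put $g(y)=|f(y)-f(x)|$. For every $y$,
$$(\nu*g)(y)\ge|(\nu*f)(y)-f(x)|\ge g(y)-|(f-\nu*f)(y)|.$$
The entries of $\nu*g-g$ sum to zero, and $g(x)=0$. Hence
$$\sum_t\nu(t)|f(x-t)-f(x)|=(\nu*g-g)(x)=\sum_{y\ne x}(g-\nu*g)(y)\le\|f-\nu*f\|_1.$$
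Sum over $x$. ∎

For stochastic tubes, let $\mathsf h^2(f,g)=\sum_x(\sqrt{f(x)}-\sqrt{g(x)})^2$ be the squared Hellinger distance. The next lemma is a truncated form of the score averaging argument behind Stam's inequality [16]. See [10, 13] for discrete versions of that argument.

**Lemma 5.2.** *Let $f$ be a stochastic tube, $M\ge1$ an integer, and $q=\mathsf h^2(T^tf,f)$. Then*
$$\|T^tf^{*M}-f^{*M}\|_1\le3\sqrt{q/M}+6q.$$

*Proof.* Put $g=T^tf$ and $B=\{x:f(x)>0,\ g(x)\le4f(x)\}$. Write $g-f=\varrho f+\xi$, where $\varrho=(g-f)/f$ on $B$ and $\varrho=0$ elsewhere.

On $B$ we have $\varrho^2f\le9(\sqrt g-\sqrt f)^2$ and $\xi=0$. Off $B$ we have $0\le\xi\le3(\sqrt g-\sqrt f)^2$. Since $g-f$ sums to zero,
$$\sum\varrho^2f\le9q,\qquad\Big|\sum\varrho f\Big|=\|\xi\|_1\le3q.$$

Let $X_1,\dots,X_M$ be independent with law $f$, and let $\bar\varrho=M^{-1}\sum_i\varrho(X_i)$. By symmetry,
$$\big((\varrho f)*f^{*(M-1)}\big)(x)=\mathbb E\big[\bar\varrho\,\mathbf 1_{X_1+\dots+X_M=x}\big].$$
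The $\ell_1$ norm of this tube is at most $\mathbb E|\bar\varrho|\le3q+3\sqrt{q/M}$. The remaining term $\xi*f^{*(M-1)}$ has norm at most $3q$. ∎

We now use entropy increments of a random walk to control its shifts, as in [2, 6, 11]; see also [9]. By itself that method gives a bound of order $\sqrt{\log p/\tau}$ after $\tau$ steps. Applying Lemma 5.2 at all earlier times gains the logarithm needed to match Section 4.

**Lemma 5.3.** *Let $\mu=(\delta_0+\nu)/2$ and $\mu_\tau=\mu^{*\tau}$. For every integer $\tau\ge1$,*
$$V_\nu(\mu_\tau)\le C\,\Phi(\log p/\tau).$$

*Proof.* Let $H$ denote Shannon entropy and $\mathrm{KL}$ relative entropy. Since $\mu_{k+1}=\sum_t\mu(t)T^t\mu_k$,
$$H(\mu_{k+1})-H(\mu_k)=\sum_t\mu(t)\,\mathrm{KL}(T^t\mu_k\,\|\,\mu_{k+1}).$$
Put $Q_k=\sum_t\nu(t)\,\mathsf h^2(T^t\mu_k,\mu_k)$. The triangle inequality for $\mathsf h$ and the standard bound $\mathsf h^2\le\mathrm{KL}$ give
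$$Q_k\le4\sum_t\mu(t)\,\mathsf h^2(T^t\mu_k,\mu_{k+1})\le4\big(H(\mu_{k+1})-H(\mu_k)\big).$$
Consequently,
$$\sum_{k\ge1}Q_k\le4\log p. \tag{5.1}$$

Let $x=V_\nu(\mu_\tau)/2\in[0,1]$. If $x\tau<1$, the claim follows from Lemma 2.2(ii) with $\eta=1/\tau$. So assume $x\tau\ge1$.

For $1\le k\le\tau$, let $M=\lfloor\tau/k\rfloor\ge\tau/(2k)$. Convolution with a stochastic tube does not increase $V_\nu$. Lemma 5.2 and Jensen's inequality therefore give
$$2x\le V_\nu(\mu_k^{*M})\le3\sqrt{Q_k/M}+6Q_k.$$
One of the two terms on the right is at least $x$, so
$$Q_k\ge\frac x{18}\min\{1,x\tau/k\}.$$
Since $x\tau\ge1$, we have $\min\{1,x\tau/y\}\le2\min\{1,x\tau/k\}$ for $k-1<y\le k$. Thus (5.1) yields
$$4\log p\ge\frac x{36}\int_0^\tau\min\{1,x\tau/y\}\,dy=\frac{\tau\,\psi(x)}{36}.$$
Parts (iii) and (i) of Lemma 2.2 finish the proof. ∎

**Theorem 5.4** (Almost invariant slices). *Let $a$ be a stochastic slice and $\nu$ a stochastic tube. If $\|a-\nu*a\|_1\le\eta$ with $0<\eta\le1$, then $V_\nu(a)\le C\omega_p(\eta)$.*

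*Proof.* We have $V_\nu(a)\le2$, and Lemma 5.1 gives $V_\nu(a)\le p\eta$. For the third bound, let $N=\lceil1/\eta\rceil$ and write
$$a=\mu_N*a+\sum_{\tau=0}^{N-1}\mu_\tau*(a-\mu*a).$$
Note that $\|a-\mu*a\|_1\le\eta/2$, and that $V_\nu(f*c)\le V_\nu(f)\|c\|_1$ for any tube $f$ and slice $c$. Lemmas 5.3 and 2.2(i) give
$$V_\nu(a)\le V_\nu(\mu_N)+\eta+\frac\eta2\sum_{\tau=1}^{N-1}V_\nu(\mu_\tau)\le\eta+C\,\Phi\Big(\frac{\log p}N\Big)\Big(1+\eta\sum_{\tau=1}^N(N/\tau)^{3/4}\Big).$$
The last sum is at most $4N\le8/\eta$. Since $1/N\le\eta\le2\Phi(\eta\log p)$, the right side is at most $C\Phi(\eta\log p)$. ∎

### 5.2. Index selection

**Proposition 5.5** (Stability). *Let $W$ and $V$ be lists of $r$ stochastic slices, where $W$ has margin at least $\alpha\in(0,1]$. Suppose that each slice of either list is within $\varepsilon>0$ of the hull of the other list. Then $D(W,V)\le C\omega_p(\varepsilon/\alpha)$.*

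*Proof.* Put $\eta=\varepsilon/\alpha\ge\varepsilon$. If $\eta>1/8$, then $\omega_p(\eta)\ge1/16$ and the claim follows from $D\le2$. So assume $\eta\le1/8$.

Choose nonnegative tubes $h_{lk}$ and $g_{kj}$ such that
$$\Big\|v_k-\sum_lh_{lk}*w_l\Big\|_1\le\varepsilon,\qquad\Big\|w_j-\sum_kg_{kj}*v_k\Big\|_1\le\varepsilon,$$
and whose masses $H_{lk}=\|h_{lk}\|_1$ and $G_{kj}=\|g_{kj}\|_1$ satisfy $\sum_lH_{lk}=\sum_kG_{kj}=1$.

Fix $j$. Put $\nu'=\sum_kg_{kj}*h_{jk}$ and $\theta=\|\nu'\|_1=\sum_kG_{kj}H_{jk}$. Substitution gives
$$w_j=\nu'*w_j+(1-\theta)y+\xi,\qquad\|\xi\|_1\le2\varepsilon, \tag{5.2}$$
where $y\in\mathsf{hull}(w_l:l\ne j)$. The term with $y$ is absent if $\theta=1$, as is always the case for $r=1$.

If $\theta<1$, iterating (5.2) gives
$$w_j=\sum_{i\ge0}(\nu')^{*i}*\big((1-\theta)y+\xi\big).$$
The tube $(1-\theta)\sum_i(\nu')^{*i}$ is stochastic. So $w_j$ is within $2\varepsilon/(1-\theta)$ of $\mathsf{hull}(w_l:l\ne j)$. In all cases, the margin assumption gives
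$$1-\theta\le2\eta. \tag{5.3}$$

The tube $\nu=\nu'+(1-\theta)\delta_0$ is stochastic. By (5.2) and (5.3), $\|w_j-\nu*w_j\|_1\le6\eta$. Theorem 5.4 and Lemma 2.2(i) give $V_\nu(w_j)\le C\omega_p(\eta)$.

For each $k$ and each shift $x$,
$$\|T^xv_k-w_j\|_1\le\varepsilon+2(1-H_{jk})+\sum_th_{jk}(t)\|T^{x+t}w_j-w_j\|_1.$$
Average this inequality with the weights $g_{kj}(x)$. Using (5.3) and Lemma 2.2(ii), we obtain
$$\sum_kG_{kj}\,d(w_j,v_k)\le\varepsilon+2(1-\theta)+V_\nu(w_j)\le C\omega_p(\eta). \tag{5.4}$$

Let $\mathbf K_j=\{k:H_{jk}>1/2\}$. Since $\sum_kG_{kj}(1-H_{jk})=1-\theta\le1/4$, we have $\sum_{k\in\mathbf K_j}G_{kj}\ge1/2$. By (5.4), some $\pi(j)\in\mathbf K_j$ satisfies $d(w_j,v_{\pi(j)})\le C\omega_p(\eta)$.

The sets $\mathbf K_j$ are pairwise disjoint, because $\sum_jH_{jk}=1$. Hence $\pi$ is a permutation. ∎

**Theorem 5.6** (Optimal recovery). *Let $0<\varepsilon\le\alpha\le1$ and $(\mathcal A,\mathbf J)\in\mathfrak C(r,\alpha)$. Let $\widetilde{\mathcal A}$ have stochastic lateral slices, with $\|\widetilde{\mathcal A}-\mathcal A\|_{1,\mathrm{lat}}\le\varepsilon$. Call a set $\widetilde{\mathbf J}$ of size $r$ admissible if every lateral slice of $\widetilde{\mathcal A}$ is within $2\varepsilon$ of $\mathsf{hull}(\widetilde{\mathcal A}_{:\widetilde{\mathbf J}:})$. Then an admissible set exists, and every admissible set satisfies*
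$$D\big(\mathcal A_{:\mathbf J:},\widetilde{\mathcal A}_{:\widetilde{\mathbf J}:}\big)\le C\omega_p(\varepsilon/\alpha).$$

*Proof.* Write a slice $a_j$ as an element of $\mathsf{hull}(\mathcal A_{:\mathbf J:})$ and replace every slice in this identity by its noisy version. Each side changes by at most $\varepsilon$, so $\mathbf J$ is admissible.

Let $\widetilde{\mathbf J}$ be any admissible set. Each slice of $\widetilde{\mathcal A}_{:\widetilde{\mathbf J}:}$ is within $\varepsilon$ of $\mathsf{hull}(\mathcal A_{:\mathbf J:})$. Each slice of $\mathcal A_{:\mathbf J:}$ is within $3\varepsilon$ of $\mathsf{hull}(\widetilde{\mathcal A}_{:\widetilde{\mathbf J}:})$. Apply Proposition 5.5 with $3\varepsilon$, and then Lemma 2.2(i). ∎

Admissibility can be tested by $n$ linear programs, so exhaustive search takes polynomial time for fixed $r$.

Theorems 4.4 and 5.6 show that the optimal error, taken in the worst case over $\mathfrak C(r,\alpha)$ and over all sizes $m,n$, has order $\omega_p(\varepsilon/\alpha)$. Here $\alpha=1$ if $r=1$. In particular, this error tends to zero if and only if $(\varepsilon/\alpha)\log p\to0$.

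When all tubes are normalized, the two directions combine into a bound for the core itself.

**Corollary 5.7** (Two-sided stability). *Let $0<\varepsilon\le\alpha\le1$. Let $\mathcal A,\mathcal A'$ have the same size and stochastic tubes, with $\|\mathcal A_{ij:}-\mathcal A'_{ij:}\|_1\le\varepsilon$ for all $i,j$. Let $\mathcal S=\mathcal A_{\mathbf{IJ}:}$ and $\mathcal S'=\mathcal A'_{\mathbf I'\mathbf J':}$ be cores of size $r_1\times r_2\times p$. Suppose that the lateral slices of $\mathcal S/r_1$ and the horizontal slices of $\mathcal S'/r_2$ have margin at least $\alpha$. Then there are monomial tensors $\mathcal Q_1,\mathcal Q_2$ with entries in $\{0,1\}$ such that*
$$\frac1{r_1r_2}\|\mathcal Q_1*\mathcal S*\mathcal Q_2-\mathcal S'\|_1\le C\omega_p(\varepsilon/\alpha).$$

*Proof.* Write $\omega=\omega_p(\varepsilon/\alpha)$. The lateral slices of $\mathcal A_{\mathbf I::}/r_1$ and $\mathcal A'_{\mathbf I::}/r_1$ are stochastic and within $\varepsilon$ of each other. They have the generating sets $\mathbf J$ and $\mathbf J'$. Proposition 5.5 gives
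$$\|\mathcal S*\mathcal Q_2-\mathcal A'_{\mathbf{IJ}':}\|_1\le Cr_1r_2\omega.$$
The same argument for the horizontal slices of $\mathcal A'_{:\mathbf J':}/r_2$ and $\mathcal A_{:\mathbf J':}/r_2$ gives
$$\|\mathcal Q_1*\mathcal A_{\mathbf{IJ}':}-\mathcal S'\|_1\le Cr_1r_2\omega.$$
Finally, $\|\mathcal A_{\mathbf{IJ}':}-\mathcal A'_{\mathbf{IJ}':}\|_1\le r_1r_2\varepsilon\le2r_1r_2\omega$, and multiplication by $\mathcal Q_1$ preserves the norm. The triangle inequality completes the proof. ∎

By Theorem 4.4, this bound is sharp for $r_1=r_2=1$ and $\alpha=1$.

**Remark 5.8** (The choice of norm). The threshold $1/\log p$ concerns the $\ell_1$ noise model of [1, 7, 8]. For one core slice it does not occur in the Frobenius norm, which is used in the experiments of [3].

To see this, let $g,h$ be stochastic tubes, and suppose that $\|a-g*b\|_{\mathrm F}$ and $\|b-h*a\|_{\mathrm F}$ are at most $\varepsilon\|a\|_{\mathrm F}$. For $\nu=g*h$,
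$$\sum_t\nu(t)\|T^ta-a\|_{\mathrm F}^2=2\langle a,a-\nu*a\rangle\le4\varepsilon\|a\|_{\mathrm F}^2.$$
Averaging as in (5.4) gives $\min_t\|a-T^tb\|_{\mathrm F}\le(\varepsilon+2\sqrt\varepsilon)\|a\|_{\mathrm F}$ for every $p$.

## 6. Conclusion

The minimal core of a coseparable NTF is unique once cyclic shifts are counted among its symmetries, which answers the question in [3]. This uniqueness is less stable than in the matrix case. For normalized lateral slices with $\ell_1$ noise $\varepsilon$ and margin $\alpha$, the optimal worst-case error has order $\omega_p(\varepsilon/\alpha)$. No index selection method can therefore have a nontrivial guarantee in this model that is independent of the tube length.

The constants have not been optimized, and the examples describe worst-case behavior for long tubes. We have not determined whether the fast selection algorithms of [3] attain the optimal rate on any natural class of inputs.
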